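\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\sety}{\mathcal{Y}}
\newcommand{\setd}{\mathcal{D}}
\newcommand{\sett}{\mathcal{T}}
\newcommand{\setu}{\mathcal{U}}
\newcommand{\seta}{\mathcal{A}}
\newcommand{\setf}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmax}{P_{\text{max}}}
\newcommand{\pavg}{P_{\text{avg}}}

\begin{document}
\title{Identification Capacity of the Discrete-Time Poisson Channel with a Weak Random Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly exponential size of randomized identification (ID) codes is usually derived for a sender with perfect random bits. A cell or a nanomachine is unlikely to have them. We consider a sender whose only randomness is a seed of length $n(\kappa+\delta)$ nats with an unknown distribution of min-entropy at least $n\kappa$, where $n$ is the blocklength. For the discrete-time Poisson channel (DTPC) with positive dark current and with peak and average power constraints, we prove that the ID capacity is $\min\{\kappa,(C-\delta)^+\}$, where $C$ is the Shannon capacity. The strong converse holds. Codes built on top of one transmission code achieve at most $(C-2\delta)^+$. We also derive the capacity of all discrete memoryless channels with positive entries and distinct rows. The converse rests on a structure theorem: every admissible input distribution has a component of weight $e^{-nC-o(n)}$ whose output can be described, within a small variational distance, by $e^{o(n)}$ bits.
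\end{abstract}

\section{Introduction}
In identification (ID), introduced by Ahlswede and Dueck \cite{AD}, a receiver only tests whether one particular message was sent. With a randomized encoder, about $\exp(e^{nC})$ messages can be identified in $n$ uses of a discrete memoryless channel (DMC) of Shannon capacity $C$. Han and Verd\'u proved the strong converse \cite{HV92,HV93}, and Watanabe extended their method to general channels with finite alphabets \cite{Wat}. ID is a natural task in event-driven molecular communication, where a molecule-counting receiver is modeled by the discrete-time Poisson channel (DTPC). Labidi, Deppe and Boche \cite{LDB} showed that the randomized ID capacity of the DTPC also equals $C$. Without randomness, the code size is only $n^{nR}$ \cite{SPoi}, and the best rate was recently found to be $R=1/2$ \cite{CDBW}.

The doubly exponential gain therefore depends on the sender's randomness, and \cite{LDB} closes by asking how realistic this resource is. A biological sender has plenty of noise, but the noise is biased and correlated, and its distribution is not known to the code designer. The standard model for this situation is a \emph{weak random source}, for which only a lower bound on the min-entropy is known \cite{CG}. No deterministic procedure extracts even one nearly unbiased bit from such a source, so the problem does not reduce to that of \cite{LDB}. The closest earlier work known to us is by Ball, Goldreich and Malkin \cite{BGM}. They bound the communication complexity of functions over a noiseless link, with an overhead that is typically linear in the entropy deficiency of the source. We are not aware of a capacity result for a noisy channel.

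In this paper, we determine the ID capacity with a weak source for the DTPC with positive dark current, and for DMCs with positive entries and distinct rows. On the DTPC, each nat of entropy deficiency lowers the channel's limit $C$ by exactly one nat. The usual construction, which places an ID code on top of a transmission code, loses two. For DMCs, the answer is not determined by the Shannon capacity.

The main difficulty is the converse. An unfavorable source can condition the encoder's distribution on any event of probability $e^{-n\delta}$. The resolvability method \cite{HV93,Wat} then bounds the rate by the mutual information that remains. But this quantity can drop by much less than $n\delta$. For an i.i.d.\ continuous input, it never reaches zero. We show that the remaining mutual information is useless for ID once the input satisfies a strong data processing inequality in the sense of \cite{AG}, for a slightly upgraded channel.

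To prove this, we approximate such output distributions by Lipschitz images of Gaussian measures. This is related in spirit to the decompositions into nearly product measures of Eldan \cite{Eld} and Austin \cite{Aus}. We use a regularization similar to that of Lasry and Lions \cite{LL}, the proximal sampler \cite{LST,CCSW}, and the fact that a Markov chain becomes locally stationary even if it does not mix \cite{LMRRW}. The link between Langevin dynamics, stability and low-degree polynomials is familiar from \cite{GJW}. The final step adapts the trace method of Arora, Barak and Steurer \cite{ABS}.

\textit{Outline:} Section \ref{sec:model} contains the system models and the main results. In Section \ref{sec:cap}, we derive the capacity formulas from the structure theorem, which is proved in Section \ref{sec:str}. Section \ref{sec:concl} gives conclusions.

\textit{Notation:} Logarithms are natural, and $a^+=\max\{a,0\}$. We write $W_x$ for $W(\cdot|x)$, $W^n_x$ for the output distribution of a word $x$, and $qW^n$ for that of an input distribution $q$. Inequalities between probability mass functions (pmfs) are pointwise. The norm $\|\cdot\|$ is Euclidean or $L^2$, and $\|\cdot\|_1$ is the $\ell^1$ norm. For a distribution $\mu$ on $\R^n$, we put $M_2(\mu)=\int\|y\|^2d\mu$. The smallest expected Hamming distance over all couplings of $\mu$ and $\nu$ is $d_H(\mu,\nu)$, and $d_2$ is the quadratic Wasserstein distance. Finally, $\Nor_h$ is the centered Gaussian distribution on $\R^n$ with covariance $hI$.

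\section{System Models and Main Results}\label{sec:model}
The DTPC has input alphabet $\setx=[0,\pmax]$, output alphabet $\sety=\{0,1,2,\dots\}$, and transition probabilities
\[
W^n(y|x)=\prod_{t=1}^n e^{-(x_t+\lambda_0)}\frac{(x_t+\lambda_0)^{y_t}}{y_t!}.
\]
We assume that the dark current $\lambda_0$ is positive and that $0<\pmax,\pavg<\infty$. A word $x\in\setx^n$ is \emph{admissible} if $\sum_tx_t\le n\pavg$. The Shannon capacity is
\[
C=\max\{I(P,W):\ \E_PX\le\pavg\}.
\]
For a DMC, all words are admissible.

\begin{definition}
Let $\kappa>0$ and $\delta\ge0$, and let $\setu_n$ be a set of $\lceil e^{n(\kappa+\delta)}\rceil$ seeds. A $(\kappa,\delta)$-source is a pmf $P_U$ on $\setu_n$ with $P_U(u)\le e^{-n\kappa}$ for all $u$.
\end{definition}

Thus $\kappa$ is the guaranteed min-entropy per channel use, and $\delta$ is the entropy deficiency per channel use. The receiver does not observe the seed.

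\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ ID code for $(\kappa,\delta)$-sources is a family $\{(f_i,\setd_i),\ i=1,\dots,N\}$, where $f_i$ maps $\setu_n$ to admissible words and $\setd_i\subset\sety^n$, such that for every $(\kappa,\delta)$-source $P_U$,
\begin{align*}
\sum_uP_U(u)W^n(\setd_i^c|f_i(u))&\le\lambda_1\quad\forall i,\\
\sum_uP_U(u)W^n(\setd_j|f_i(u))&\le\lambda_2\quad\forall i\ne j.
\end{align*}
\end{definition}

\begin{definition}
Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. A rate $R>0$ is achievable if such codes with $N\ge\exp(e^{nR})$ exist for all large $n$. The capacity $C_{ID}(W,\kappa,\delta)$ is the supremum of the achievable rates, and is zero if there are none.
\end{definition}

The following two theorems hold for every such pair $(\lambda_1,\lambda_2)$.

\begin{theorem}\label{thm:poisson}
For the DTPC with $\lambda_0>0$ under the peak and average power constraints,
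\[
C_{ID}(W,\kappa,\delta)=\min\{\kappa,\,(C-\delta)^+\}.
\]
\end{theorem}

\begin{theorem}\label{thm:dmc}
For a DMC $W$ with positive entries and pairwise distinct rows,
\[
C_{ID}(W,\kappa,\delta)=\max_P\big(\min\{\kappa,\ I(P,W)-\delta,\ H(P)-2\delta\}\big)^+ .
\]
\end{theorem}

For $\delta=0$ and $\kappa\ge C$, Theorem \ref{thm:poisson} gives the capacity found in \cite{LDB}. For $\delta\ge C$, no amount of min-entropy allows a positive rate. For the binary symmetric channel with crossover probability $p\in(0,1/2)$ and binary entropy $h_b(p)$, Theorem \ref{thm:dmc} gives $\min\{\kappa,(\log2-\delta-\max\{h_b(p),\delta\})^+\}$. The channel noise therefore costs nothing as long as $h_b(p)\le\delta$.

A physical source is often specified by the fraction $\rho$ of its length that is guaranteed to be min-entropy. The designer then chooses how much of it to read.

\begin{corollary}\label{cor:rho}
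For the DTPC of Theorem \ref{thm:poisson} and $0<\rho<1$,
\[
\max_{\ell>0}C_{ID}\big(W,\rho\ell,(1-\rho)\ell\big)=\rho C .
\]
If all words $f_i(u)$ must belong to one set of $e^{nC+o(n)}$ words, such as a transmission code, the rate is at most $\rho C/(2-\rho)$.
\end{corollary}
\begin{proof}
The function $\min\{\rho\ell,C-(1-\rho)\ell\}$ is largest at $\ell=C$. Under the restriction, Lemma \ref{lem:overlap} below bounds the rate by $(C-2\delta)^+$, and $\min\{\rho\ell,C-2(1-\rho)\ell\}$ is largest at $\ell=C/(2-\rho)$.
\end{proof}

Next, consider a DTPC with an i.i.d.\ state from a finite set. In state $s$, the output is Poisson with mean $g_sx+\lambda_{0,s}$, where $g_s,\lambda_{0,s}>0$. The states are independent of the seed and unknown at both ends.

\begin{corollary}
Theorem \ref{thm:poisson} holds for this state-dependent DTPC, with $C$ the Shannon capacity of the averaged channel.
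\end{corollary}
\begin{proof}
The proof of Theorem \ref{thm:poisson} uses three properties of $W$: it is regular in the sense of Definition \ref{def:reg}, the map $x\mapsto W_x$ is Lipschitz in $\ell^1$, and $W(0|x)$ is strictly decreasing. The averaged channel is memoryless and has all three.
\end{proof}

We now state the structure theorem behind the converse.

\begin{definition}\label{def:reg}
Let $\sety$ be $\{0,\dots,k\}$ or $\{0,1,2,\dots\}$, and let $b\ge1$. A pmf $p$ on $\sety$ is $b$-regular if $p(y)\ge\exp(-b(1+y^{3/2}))$ for all $y\in\sety$ and $\sum_yy^2p(y)\le b$. A channel is $b$-regular if all its rows are, and regular if this holds for some $b$.
\end{definition}

DMCs with positive entries are regular. So is our DTPC, because $\log y!\le y^{3/2}$. Mixtures of $b$-regular pmfs are $b$-regular.

\begin{theorem}\label{thm:str}
Let $W$ be regular and $\varepsilon>0$. For all large $n$, there is a set $\setf_n\subset\ell^1(\sety^n)$ with $\log|\setf_n|\le e^{\varepsilon n}$ and the following property. Let $\nu$ be a mixture of rows of $W$, and let $q$ be a finitely supported pmf on $\setx^n$ with
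\begin{equation}\label{eq:radius}
D(W^n_x\|\nu^n)\le nc\quad\text{for all $x$ in the support of $q$.}
\end{equation}
Then there is a pmf $q^*\le e^{n(c+\varepsilon)}q$ such that $q^*W^n$ is within $\ell^1$ distance $\varepsilon$ of an element of $\setf_n$.
\end{theorem}

If $q$ has an atom of weight $e^{-nc}$, one can take $q^*$ to be that atom. The content of the theorem is that it holds however small the atoms of $q$ are.

\section{Proof of Theorems \ref{thm:poisson} and \ref{thm:dmc}}\label{sec:cap}
\subsection{Direct Part}
Let $W$ be a DMC with distinct rows and let $P$ be an input pmf. Write $I=I(P,W)$, $H=H(P)$ and $\lambda=\min\{\lambda_1,\lambda_2\}$. Given $0<R<\min\{\kappa,I-\delta,H-2\delta\}$, choose $r$ with
\[
R+\delta<r<\min\{\kappa+\delta,\ I,\ H-\delta\},
\]
and put $K=\lceil e^{nr}\rceil$. The sender maps the seeds as evenly as possible onto the indices $1,\dots,K$. Under any $(\kappa,\delta)$-source, each index has probability at most $4e^{n\delta}/K$.

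Let $\sett$ be the type class of a type $P_n\to P$. For $x\in\sett$, let $\setd(x)$ consist of those $y$ whose joint type with $x$ differs from $P_n\times W$ by at most $n^{-1/4}$ in each entry. Each message gets its own codebook $(x_1,\dots,x_K)\in\sett^K$ and the decoding set $\bigcup_k\setd(x_k)$. By Chebyshev's inequality, the error of the first kind tends to zero uniformly in the seed.

Draw the codewords independently and uniformly from $\sett$. Choose $\tau>0$ so small that, for some $c_1>0$ and all large $n$, any $K$ Hamming balls of radius $\tau n$ cover a fraction of $\sett$ that is at most $p=e^{-n(\delta+c_1)}$. This is possible because $r<H-\delta$.

We first show that distant words are rejected. For $x,x'\in\sett$, consider the statistic $\sum_tW(y_t|x'_t)$. On $\setd(x')$, it is at least $\sum_t\|W_{x'_t}\|^2-o(n)$. Since $x$ and $x'$ have the same type, its mean under $W^n_x$ is
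\[
\sum_t\|W_{x'_t}\|^2-\frac12\sum_t\|W_{x_t}-W_{x'_t}\|^2 .
\]
The rows are distinct. Hence Hoeffding's inequality gives $c_2>0$ such that $W^n(\setd(x')|x)\le e^{-c_2n}$ whenever $x$ and $x'$ differ in more than $\tau n$ places and $n$ is large.

Fix $x\in\sett$. Let $\Sigma(x)$ be the sum of $W^n(\setd(x_k)|x)$ over the codewords $x_k$ of one codebook that are at distance more than $\tau n$ from $x$. By the method of types, $\Pr\{y\in\setd(x_k)\}\le e^{-nI+o(n)}$ for every $y$. Thus $\E\Sigma(x)\le Ke^{-nI+o(n)}\to0$. Since $\Sigma(x)$ is a sum of independent variables in $[0,e^{-c_2n}]$, Chernoff's bound gives
\[
\Pr\{\Sigma(x)>\lambda/2\}\le\exp\big(-e^{c_2n}(\lambda/2-2\E\Sigma(x))\big).
\]
Call a codebook good if $\Sigma(x)\le\lambda/2$ for all $x\in\sett$. By the union bound, a codebook is good with probability tending to one.

Next, put $L=\lambda Ke^{-n\delta}/8$. For two independent codebooks, the probability that at least $L$ codewords of the first lie within distance $\tau n$ of the second is at most $(eKp/L)^L\le e^{-L}$ for large $n$. Draw $2N$ codebooks, where $N=\lceil\exp(e^{nR})\rceil$. Then $4N^2e^{-L}\to0$. With probability tending to one, this event occurs for no ordered pair and at least $N$ codebooks are good. Keep $N$ good ones. For every source, the error of the second kind is at most $L\cdot4e^{n\delta}/K+\lambda/2=\lambda$. This proves the direct part of Theorem \ref{thm:dmc}.

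For the DTPC, fix $\varepsilon>0$ and replace the output $Y$ by $\min\{Y,k\}$. For large $k$, there is a finitely supported $P$ with $\E_PX<\pavg$ and mutual information greater than $C-\varepsilon$. Split each atom of $P$ evenly into $J$ distinct atoms, so close to it that both strict inequalities persist. The entropy is now at least $\log J$. The rows are distinct because $W(0|x)$ is strictly decreasing, and the words of $\sett$ are admissible for large $n$. For large $J$, the constraint $R<H-2\delta$ is inactive. Letting $\varepsilon\to0$ proves the direct part of Theorem \ref{thm:poisson}.

\subsection{Converse Part}
Put $\Delta=1-\lambda_1-\lambda_2$. The output distributions of two different messages are at $\ell^1$ distance at least $2\Delta$, even if the two messages use different sources.

First, use the uniform source on a fixed set of $\lceil e^{n\kappa}\rceil$ seeds. For the DTPC, round the input letters to a grid of $O(n)$ points, so that each $W^n_x$ moves by less than $\Delta$ in $\ell^1$. The rounded encoders must differ on this set of seeds. For both channel models, we obtain
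\begin{equation}\label{eq:kappa}
\log N=O(e^{n\kappa}n\log n).
\end{equation}

For $0<\omega\le1$, call pmfs $q_1,\dots,q_N$ \emph{$\omega$-separated} if
\[
\|q_i'W^n-q_j'W^n\|_1\ge2\Delta\quad\text{for all $i\ne j$ and all pmfs } q_i'\le q_i/\omega,\ q'_j\le q_j/\omega .
\]
Let $q_i$ be the distribution of $f_i(U)$ for a uniform seed $U$. Every pmf $q'\le e^{n\delta}q_i$ is produced by the $(\kappa,\delta)$-source
\[
P_U(u)=\frac{q'(f_i(u))}{|\setu_n|\,q_i(f_i(u))}.
\]
Hence these $q_i$ are $e^{-n\delta}$-separated. We bound the size of a separated family in two ways. The first is a Johnson-type argument, analogous to the bound on the error exponent of the second kind in \cite{AD}.

\begin{lemma}\label{lem:overlap}
Let $q_1,\dots,q_N$ be $\omega$-separated and supported on a common set of $M$ words. If $v=\omega(1+\log M)\le1$, then $N\le M\max\{1/v,\ M^{1+2v^2M}\}$.
\end{lemma}
\begin{proof}
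We have $\sum_x\min\{q_i(x),q_j(x)\}<\omega$ for $i\neq j$. Otherwise, the normalized minimum could serve as both $q_i'$ and $q_j'$. Sort the values of $q_i$. Since $\sum_{K\le M}1/K\le1+\log M$, there is a nonempty set $\seta_i$ on which $q_i\ge1/(|\seta_i|(1+\log M))$. Some $N'\ge N/M$ of these sets have the same size $K$, and their pairwise intersections have fewer than $vK$ elements.

Suppose $K\ge2vM$. The Cauchy--Schwarz inequality, applied to the number of sets containing each word, gives $(N'K)^2/M\le N'K+N'^2vK$. Thus $N'\le1/v$. If $K<2vM$, select $\lceil vK\rceil$ elements from each set. The selections are distinct, so $N'\le M^{1+2v^2M}$.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $W$ be regular, $0<\varepsilon<\Delta/3$, and $n$ large. If $q_1,\dots,q_N$ are finitely supported, $\omega$-separated, and satisfy \eqref{eq:radius} for a mixture $\nu$ of rows of $W$, then
\[
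\log N\le\big(1+\omega e^{n(c+\varepsilon)}/\varepsilon\big)e^{\varepsilon n}.
\]
\end{lemma}
\begin{proof}
Put $w=\varepsilon e^{-n(c+\varepsilon)}$ and $J=\lceil(1-\varepsilon)\omega/w\rceil$. We remove $J$ components of weight $w$ from $q_i$, one at a time. Before each removal, the remainder $\tilde q$ has mass at least $1-(J-1)w\ge\varepsilon$. Theorem \ref{thm:str}, applied to the normalized remainder, gives a pmf $q^*$ with $wq^*\le\tilde q$ whose output is within $\varepsilon$ of $\setf_n$. We remove $wq^*$.

The removed mass is at least $(1-\varepsilon)\omega$. If it is less than $\omega$, add a multiple of the final remainder to bring it to $\omega$. After normalization, we get a pmf $q_i'\le q_i/\omega$ within $\ell^1$ distance $2\varepsilon$ of the average of the $J$ components. So $q_i'W^n$ is within $3\varepsilon$ of the average of a list of $J$ elements of $\setf_n$. As $6\varepsilon<2\Delta$, different messages have different lists. Hence $N\le|\setf_n|^J$.
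\end{proof}

For the DTPC, let $\nu$ be the capacity-achieving output distribution. The Kuhn--Tucker conditions \cite{Sha,CHC} give a multiplier $\mu\ge0$ with
\[
D(W_x\|\nu)\le C+\mu(x-\pavg),\quad x\in[0,\pmax].
\]
They need only the concavity and weak continuity of $I(\cdot,W)$, and the latter follows from regularity and the continuity of $x\mapsto W_x$. Thus \eqref{eq:radius} holds with $c=C$ for all admissible words. Apply Lemma \ref{lem:peel} with $\omega=e^{-n\delta}$ and let $\varepsilon\to0$. Together with \eqref{eq:kappa}, this completes the proof of Theorem \ref{thm:poisson}.

For a DMC and $\delta=0$, the claimed capacity is $\min\{\kappa,C\}$ and the same argument applies. Let $\delta>0$. Condition each $q_i$ on its most probable type, and keep at least $N(n+1)^{-|\setx|}$ messages for which this is the same type $P$. For large $n$, the conditioned pmfs are $\omega$-separated with $\omega=(n+1)^{|\setx|}e^{-n\delta}$. They satisfy \eqref{eq:radius} with $\nu=PW$ and $c=I(P,W)$, and they are supported on at most $e^{nH(P)}$ words. By \eqref{eq:kappa} and Lemmas \ref{lem:overlap} and \ref{lem:peel},
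\[
\frac1n\log\log N\le\big(\min\{\kappa,\ I(P,W)-\delta,\ H(P)-2\delta\}\big)^++2\varepsilon+o(1),
\]
uniformly in $P$. This completes the proof of Theorem \ref{thm:dmc}.

\section{Proof of Theorem \ref{thm:str}}\label{sec:str}
We first find a component of $q$ that satisfies a strong data processing inequality. We then cover the outputs of all such inputs, first in the distance $d_H$ and then in $\ell^1$. No constant in this section depends on $n$ or on the input distribution.

\subsection{Auxiliary Results}
We use the following known facts.

\textit{(F1)} If $\pi$ is a product pmf on $\sety^n$, then $d_H(\mu,\pi)\le\sqrt{nD(\mu\|\pi)/2}$ for every $\mu$ \cite{Mar}.

\textit{(F2)} For $k,\sigma>0$, there is $\alpha>0$ with the following property. If $\pi_0$ is a product distribution on $[0,k]^n$ and $\pi=\pi_0*\Nor_{\sigma^2}$, then for all $\mu$ and $h>0$,
\[
D(\mu*\Nor_h\|\pi*\Nor_h)\le D(\mu\|\pi)/(1+\alpha h).
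\]
Indeed, the factors of $\pi$ satisfy a logarithmic Sobolev inequality with a constant $\alpha(k,\sigma)$ \cite{BGMZ}. By tensorization, so does $\pi$. The displayed bound is then the forward step in the proof of \cite[Theorem 3]{CCSW}.

\textit{(F3)} Let $f:\R^n\to\R$ be $m$-strongly convex with $3m$-Lipschitz gradient, let $\pi\propto e^{-f}$, and let $0<s\le1/(2m)$. The map $v\mapsto v-s\nabla f(v)$ is $(1-sm)$-Lipschitz. Put $v_0=0$ and $v_{l+1}=v_l-s\nabla f(v_l)+\sqrt{2s}\,\xi_l$, with independent standard Gaussian vectors $\xi_l$. By \cite[Theorem 1]{DK}, the distribution of $v_l$ is within $d_2$ distance $(1-sm)^l\sqrt{M_2(\pi)}+5\sqrt{sn}$ of $\pi$.

\textit{(F4)} Let $\phi:\R^n\to\R$ be convex and $\Lambda$-Lipschitz. Its Moreau envelope $\phi_a(v)=\min_w\{\phi(w)+\|v-w\|^2/(2a)\}$ has a $(1/a)$-Lipschitz gradient, and $0\le\phi-\phi_a\le a\Lambda^2/2$. With $\phi_0=\phi$, the function $a\mapsto\phi_a(v)$ is convex on $[0,\infty)$, because the expression being minimized is jointly convex in $(w,a)$.

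\textit{(F5)} If $D(\mu\|\Nor_1)\le n$, then $M_2(\mu)\le6n$. This is the Donsker--Varadhan inequality for the function $\|v\|^2/4$.

We also need a variant of the continuity estimates of Polyanskiy and Wu \cite{PW}.

\begin{lemma}\label{lem:cont}
For $b\ge1$ and $\theta>0$, there is a constant $A_\theta=A_\theta(b)$ with the following property. If $P$ is a mixture of products of $b$-regular pmfs, and $\mu,\nu$ are pmfs on $\sety^n$ with finite second moments, then
\[
|D(\mu\|P)-D(\nu\|P)|\le A_\theta\,d_H(\mu,\nu)+\theta\big(n+M_2(\mu)+M_2(\nu)\big).
\]
\end{lemma}
\begin{proof}
For each product in the mixture, and hence for $P$,
\[
|\log P(y)-\log P(y')|\le b\sum_{t:\,y_t\ne y'_t}\big(1+y_t^{3/2}+(y'_t)^{3/2}\big).
\]
Let $(Y,Y')$ be any coupling of $\mu$ and $\nu$. Bound $H(Y_t|Y'_t)$ by the cross entropy with respect to the sub-probability kernel $e^{-\theta}\mathbf 1\{y=y'\}+(1-e^{-\theta})2^{-y-1}$. This gives
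\[
H(Y)-H(Y')\le\theta n+\E\sum_{t:\,Y_t\ne Y'_t}\big(Y_t+1-\log(1-e^{-\theta})\big).
\]
For a suitable $A_\theta$, the two summands together are at most $A_\theta+\theta(y_t^2+(y_t')^2)$. Optimize the coupling and exchange the roles of $\mu$ and $\nu$.
\end{proof}

\subsection{Contracting Input Distributions}
Let $V$ be a $b$-regular channel and $0<\eta<1$. A finitely supported pmf $q$ on $\setx^n$ is \emph{$\eta$-contracting} for $V$ if
\[
D(pV^n\|qV^n)\le(1-\eta)D(p\|q)
\]
for all pmfs $p$ on the support of $q$.

\begin{lemma}\label{lem:piece}
Let $q$ be finitely supported, let $\nu$ be $b$-regular, and suppose $D(V^n_x\|\nu^n)\le nc$ on the support of $q$. Then there is an $\eta$-contracting pmf $q^*\le e^{nc/(1-\eta)}q$.
\end{lemma}
\begin{proof}
Let $q^*$ maximize the continuous function $\Psi(p)=D(pV^n\|\nu^n)-(1-\eta)D(p\|q)$ over the pmfs on the support of $q$. Put
\[
g(x)=D(V^n_x\|\nu^n)-D(V^n_x\|q^*V^n)\le nc,\qquad \hat q=q\,e^{g/(1-\eta)}/Z,
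\]
where $Z$ normalizes $\hat q$. By regularity, $g$ is finite. Since $D(pV^n\|\nu^n)=D(pV^n\|q^*V^n)+\E_pg$, we have
\[
\Psi(p)=D(pV^n\|q^*V^n)-(1-\eta)D(p\|\hat q)+(1-\eta)\log Z .
\]
The inequality $\Psi(\hat q)\le\Psi(q^*)$ forces $q^*=\hat q$. Then $\Psi(p)\le\Psi(q^*)$ says that $q^*$ is $\eta$-contracting. Finally, $(1-\eta)\log Z=\Psi(q^*)\ge\Psi(q)\ge0$, so $Z\ge1$.
\end{proof}

Let $q$ be $\eta$-contracting and $P=qV^n$. Given a pmf $\nu$ on $\sety^n$, draw $Y$ from $\nu$, and draw $X$ from the posterior $q(x)V^n(Y|x)/P(Y)$. Denote the distribution of $X$ by $\nu^{\leftarrow}$, and put
\[
\Gamma(\nu)=D(\nu\|P)-D(\nu^{\leftarrow}\|q).
\]
By the chain rule, $\Gamma(\nu)$ is the average divergence of the conditional distribution of $Y$ given $X$ from $V^n_X$.

\begin{lemma}\label{lem:nc}
For every $\theta>0$ and every $\nu$ with $M_2(\nu)<\infty$,
\begin{align}
\eta D(\nu\|P)&\le A_\theta\sqrt{n\Gamma(\nu)}+\theta\big((1+b)n+M_2(\nu)\big),\label{eq:nc}\\
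d_H(\nu,P)&\le(2/\eta)\sqrt{nD(\nu\|P)}.\label{eq:t1}
\end{align}
\end{lemma}
\begin{proof}
Put $\nu^+=\nu^{\leftarrow}V^n$. Applying (F1) conditionally on $X$ gives $d_H(\nu,\nu^+)\le\sqrt{n\Gamma(\nu)}$. Contraction gives $D(\nu^+\|P)\le(1-\eta)D(\nu\|P)$. Since $M_2(\nu^+)\le bn$, Lemma \ref{lem:cont} yields \eqref{eq:nc}.

Now iterate $\nu\mapsto\nu^+$. The iterates converge to $P$, and step $j\ge0$ has length at most $\sqrt{n(1-\eta)^jD(\nu\|P)}$. Summing these lengths proves \eqref{eq:t1}.
\end{proof}

\subsection{Covering in the Distance $d_H$}
The next lemma applies to an arbitrary pmf. After Gaussian smoothing, it finds a distribution $\mu$ that is almost a Lipschitz image of a Gaussian measure and that loses very little divergence under further noise.

\begin{lemma}\label{lem:lip}
For every integer $k\ge1$ and all $\sigma,\zeta\in(0,1]$, there are constants $\Lambda$ and $r$ with the following property. For every pmf $P$ on $\{0,\dots,k\}^n$, with $\tilde P=P*\Nor_{\sigma^2}$, there are $h\in(0,1]$, a distribution $\mu$ with $D(\mu\|\tilde P)<\infty$, and a $\Lambda$-Lipschitz map $F:\R^{rn}\to\R^n$ such that
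\begin{align}
D(\mu\|\tilde P)-D(\mu*\Nor_h\|\tilde P*\Nor_h)&\le\zeta hn,\label{eq:slow}\\
d_2\big(\mu,\operatorname{law}F(\xi)\big)&\le\zeta\sqrt n,\label{eq:close}
\end{align}
where $\xi$ is standard Gaussian on $\R^{rn}$.
\end{lemma}
\begin{proof}
\textit{Step 1: a smooth replacement for $\tilde P$.} The density of $\tilde P$ is proportional to $\exp(\phi(v)-\|v\|^2/(2\sigma^2))$, where
\[
\phi(v)=\log\sum_yP(y)\exp\Big(\frac{\langle v,y\rangle}{\sigma^2}-\frac{\|y\|^2}{2\sigma^2}\Big).
\]
This function is convex, and $\|\nabla\phi\|^2\le nk^2/\sigma^4$. Put $\chi_a=\phi-2\phi_a+\phi_{2a}$. By (F4), $\chi_a\ge0$. Moreover,
\[
\frac{\chi_a}{a}=2\Big(\frac{\phi-\phi_a}{a}-\frac{\phi-\phi_{2a}}{2a}\Big).
\]
The sum of these terms over $a=2^{-j}\sigma^2$, $j=1,\dots,J$, telescopes and is at most $nk^2/\sigma^4$. Take $J=\lceil64k^2/(\sigma^4\zeta)\rceil$. For one of these values of $a$, we have $\E_{\tilde P}\chi_a\le\zeta an/64$.

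Put $h=a/8$ and let $G\propto e^{-\chi_a}\tilde P$. Since $\chi_a\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:G}
D(G\|\tilde P)\le-\log\E_{\tilde P}e^{-\chi_a}\le\zeta hn/8 .
\end{equation}
Up to a constant, $\log G(v)=2\phi_a(v)-\phi_{2a}(v)-\|v\|^2/(2\sigma^2)$. Its gradient is therefore Lipschitz with constant $4/a=1/(2h)$. Write a sample of $\tilde P$ as $Y+\sigma\xi'$ and reweight the pair $(Y,\xi')$ by $dG/d\tilde P$. By \eqref{eq:G} and (F5), $M_2(G)\le(k+3)^2n$. Note that $h$ lies in a finite set determined by $k,\sigma,\zeta$.

\textit{Step 2: a Markov chain.} Draw $S_0$ from $G$. Obtain $Z_j$ from $S_j$ by adding independent noise with distribution $\Nor_h$. Given $Z_j=z$, draw $S_{j+1}$ from the posterior
\[
G_z(v)\propto G(v)\exp(-\|v-z\|^2/(2h)).
\]
Every $S_j$ has distribution $G$, and $I(Z_0;S_1)=I(S_0;Z_0)\le(k+3)^2n/(2h)$. The sequence $I(Z_0;S_1),I(Z_0;Z_1),I(Z_0;S_2),\dots$ is nonincreasing. Hence there is an index $1\le j\le j_0=\lceil4(k+3)^2/(\zeta h^2)\rceil$ with
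\[
I(Z_0;S_j)-I(Z_0;Z_j)\le\zeta hn/8 .
\]
Let $\mu_z$ be the distribution of $S_j$ given $Z_0=z$. For $\mu=\mu_{Z_0}$, the left-hand side of \eqref{eq:slow} is nonnegative, and its mean is
\begin{equation}\label{eq:mean}
I(Z_0;S_j)+D(G\|\tilde P)-I(Z_0;Z_j)-D(G*\Nor_h\|\tilde P*\Nor_h)\le\zeta hn/4 .
\end{equation}
All four terms are finite.

\textit{Step 3: a Lipschitz simulation.} The function $-\log G_z$ satisfies the assumptions of (F3) with $m=1/(2h)$. Let $\Phi(z,\xi)$ be the result of $l$ steps of that iteration, where $\xi$ collects the Gaussian vectors used. The variable $z$ enters each step only through the term $sz/h$. So $\Phi$ is Lipschitz in $z$ with constant $(s/h)/(sm)=2$, whatever $s$ and $l$ are. Since $\E M_2(G_{Z_0})=M_2(G)$, we can choose constants $s$ and then $l$ such that
\[
\Big(\int d_2\big(G_z,\operatorname{law}\Phi(z,\xi)\big)^2\,d(G*\Nor_h)(z)\Big)^{1/2}\le2^{-j_0-1}\zeta\sqrt n .
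\]

Run a second chain $(\hat S_i,\hat Z_i)$ from $\hat Z_0=Z_0$. It uses the same additive noises and the update $\hat S_{i+1}=\Phi(\hat Z_i,\xi^{(i)})$. Here $\xi^{(i)}$ is standard Gaussian and independent of the past, and $\Phi(Z_i,\xi^{(i)})$ is optimally coupled with $S_{i+1}$ given $Z_i$. In one step, the root mean square distance between the chains is at most doubled and then increased by $2^{-j_0-1}\zeta\sqrt n$. Therefore,
\begin{equation}\label{eq:sim}
\E\|S_j-\hat S_j\|^2\le\zeta^2n/4 .
\end{equation}

Given $Z_0=z$, the vector $\hat S_j$ is a function $F_z$ of at most $j_0(l+1)$ independent standard Gaussian vectors in $\R^n$. It is a composition of a bounded number of maps with bounded Lipschitz constants. This defines $r$ and $\Lambda$. By \eqref{eq:mean}, \eqref{eq:sim} and Markov's inequality, some $z$ satisfies both \eqref{eq:slow} and \eqref{eq:close} with $\mu=\mu_z$ and $F=F_z$.
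\end{proof}

\begin{proposition}\label{prop:soft}
For every $\varepsilon>0$, there is $c_0=c_0(b,\eta,\varepsilon)$ such that, for $n\ge2$, the set $\{qV^n:q\text{ is $\eta$-contracting}\}$ can be partitioned into at most $\exp(n^{c_0})$ classes of $d_H$-diameter at most $\varepsilon n$.
\end{proposition}
\begin{proof}
Choose $k$ with $b/k^2\le\varepsilon/8$ and replace each output letter by its minimum with $k$. This moves every output distribution by at most $\varepsilon n/8$ in $d_H$, and it preserves regularity and contraction. For the truncated channel, it suffices to obtain diameter $3\varepsilon n/4$. Fix $\sigma\le1$ with $144\sigma^2\le\varepsilon/2$, and let $\alpha$ be as in (F2). The constant $\zeta\le\sigma$ is chosen below.

Apply Lemma \ref{lem:lip} to $P=qV^n$. Consider the Markov chain $X\to Y\to S\to Z$, in which $X\sim q$, $Y$ is the channel output, $S-Y\sim\Nor_{\sigma^2}$ and $Z-S\sim\Nor_h$. Reweight its distribution by $(d\mu/d\tilde P)(S)$, and let $\nu$ be the new distribution of $Y$. The conditional distributions of $X$ given $Y$, and of $Z$ given $(X,S)$, do not change. In particular, $X$ now has distribution $\nu^{\leftarrow}$. Put
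\[
\tilde\Gamma=D(\mu\|\tilde P)-D(\nu^{\leftarrow}\|q).
\]
This is the conditional divergence of $S$ given $X$ between the new and the old distribution. The old conditional distribution is of the form in (F2). By data processing from $(X,Z)$ to $Z$,
\[
D(\mu*\Nor_h\|\tilde P*\Nor_h)\le D(\nu^{\leftarrow}\|q)+\tilde\Gamma/(1+\alpha h).
\]
With \eqref{eq:slow}, this gives $\tilde\Gamma\le(1+1/\alpha)\zeta n$. The step size $h$ has cancelled.

Since $D(\nu\|P)\le D(\mu\|\tilde P)$, we have $\Gamma(\nu)\le\tilde\Gamma$. Also, $M_2(\nu)\le k^2n$. Use \eqref{eq:nc} and \eqref{eq:t1}, choosing first $\theta$ and then $\zeta$ small enough. We obtain
\begin{equation}\label{eq:nuP}
d_H(\nu,P)\le\varepsilon n/8\quad\text{and}\quad\tilde\Gamma\le n .
\end{equation}
The new distribution of $(S-Y)/\sigma$ has divergence at most $D(\mu\|\tilde P)-D(\nu\|P)\le\tilde\Gamma$ from $\Nor_1$. By (F5) and \eqref{eq:close},
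\[
d_2\big(\nu,\operatorname{law}F(\xi)\big)\le4\sigma\sqrt n .
\]
Projecting $F$ onto $[0,k]^n$ preserves this bound and the Lipschitz constant.

It remains to count the maps $F$. Let $F_d$ be the part of degree $d$ in the Hermite expansion of $F$. Then
\[
\sum_dd\,\E\|F_d(\xi)\|^2=\E\|\nabla F(\xi)\|_{\text{HS}}^2\le n\Lambda^2 .
\]
Truncation at degree $d_0=\lceil\Lambda^2/\sigma^2\rceil$ therefore changes $F$ by at most $\sigma\sqrt n$ in $L^2$. The truncations lie in a ball of radius $k\sqrt n$ in a space of dimension $d_1=n\binom{rn+d_0}{d_0}$, which is polynomial in $n$. This ball has a $\sigma\sqrt n$-net of size at most $(1+2k/\sigma)^{d_1}$.

Classify the distributions $P$ by their net points. If $P$ and $P'$ have the same net point, then $d_2(\nu,\nu')\le12\sigma\sqrt n$. On integer vectors, the Hamming distance is at most the squared Euclidean distance. So $d_H(\nu,\nu')\le\varepsilon n/2$, and \eqref{eq:nuP} completes the proof.
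\end{proof}

\subsection{Covering in Variational Distance}
Let $W$ be $b$-regular and $0<\beta\le e^{-b}/2$. Let $B$ be the channel that replaces its input by $0$ with probability $\beta$ and otherwise keeps it. Then $W=VB$, where
\begin{equation}\label{eq:V}
V(y|x)=\frac{W(y|x)-\beta\mathbf 1\{y=0\}}{1-\beta}.
\end{equation}
The channel $V$ is $2b$-regular. From now on, $b$ denotes this doubled constant, so that both $V$ and $W$ are $b$-regular.

Let $q$ be $\eta$-contracting for $V$, and let $X\to Y\to Y^\circ$ be the chain given by $q$, $V^n$ and $B^n$. Put $P=qV^n$. For a constant $L\ge1$, let $\sett=\{y\in\sety^n:\|y\|^2\le Ln\}$, which is a finite set. Define
\[
(Tf)(y^\circ)=\E[f(Y)|Y^\circ=y^\circ]
\]
as an operator from the functions in $L^2(P)$ supported on $\sett$ to $L^2(PB^n)$.

\begin{lemma}\label{lem:rank}
For every $r>0$, there is an integer $l=l(b,\beta,\eta,L,r)$ such that, for all $\tau>0$, the operator $T$ has at most $(l+1)^2e^{rn}\tau^{-4l}$ singular values greater than $\tau$.
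\end{lemma}
\begin{proof}
We first show that there is a constant $\varepsilon_0>0$ such that
\begin{equation}\label{eq:sse}
\|Tf\|\le e^{-\varepsilon_0n}\|f\|\quad\text{if $f$ is supported on a set $\seta\subset\sett$ with $P(\seta)\le e^{-rn}$.}
\end{equation}
Suppose that the restriction of $T$ to such a set has norm $s>e^{-\varepsilon_0n}$. The norm is attained by a unit vector $f\ge0$. Put $g=Tf/s$, and reweight the distribution of $(X,Y,Y^\circ)$ by $f(Y)g(Y^\circ)/s$. The new marginals of $Y$ and $Y^\circ$ have densities $f^2$ and $g^2$ with respect to the old ones.

Let $D_{\text{all}}$ be the divergence between the new and the old distribution, and let $D_X$, $D_Y$, $D_{Y^\circ}$ be the divergences between their marginals. Taking the mean of the logarithm of the weight gives
\begin{equation}\label{eq:two}
(D_{\text{all}}-D_Y)+(D_{\text{all}}-D_{Y^\circ})=-2\log s\le2\varepsilon_0n .
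\end{equation}
Both brackets are nonnegative. The conditional distribution of $X$ given $(Y,Y^\circ)$ is unchanged. So the new distribution $\nu$ of $Y$ satisfies $\Gamma(\nu)=D_Y-D_X$.

Let $\nu_x$ and $\nu^\circ_x$ be the new conditional distributions of $Y$ and $Y^\circ$ given $X=x$. Since $V^n_x$ is a product,
\begin{equation}\label{eq:shearer}
D(\nu_xB^n\|W^n_x)\le(1-\beta)D(\nu_x\|V^n_x).
\end{equation}
To see this, reveal the set of letters that $B^n$ keeps and apply the chain rule. Each letter is kept with probability $1-\beta$, and by convexity its term can only grow if we condition on all earlier letters.

Next, apply (F1) to the product distribution $B^n_y$, conditionally on $Y=y$. By \eqref{eq:two}, the mean of $d_H(\nu^\circ_X,\nu_XB^n)$ is at most $\sqrt{\varepsilon_0}\,n$. Both of these distributions are supported on $\sett$. Lemma \ref{lem:cont} and \eqref{eq:shearer} now give
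\[
D_{Y^\circ}\le D_X+\E D(\nu^\circ_X\|W^n_X)\le D_X+(1-\beta)\Gamma(\nu)+A_\theta\sqrt{\varepsilon_0}\,n+\theta(1+2L)n .
\]
On the other hand, $D_{Y^\circ}\ge D_Y-2\varepsilon_0n$ by \eqref{eq:two}. Hence
\[
\beta\,\Gamma(\nu)/n\le2\varepsilon_0+A_\theta\sqrt{\varepsilon_0}+\theta(1+2L).
\]
By choosing $\theta$ and then $\varepsilon_0$, we can make $\Gamma(\nu)/n$ smaller than any given positive constant. But $\nu$ is supported on $\seta$, so $D(\nu\|P)\ge rn$ and $M_2(\nu)\le Ln$. Inequality \eqref{eq:nc}, with its parameter set to $\eta r/(2(1+b+L))$, bounds $\Gamma(\nu)/n$ from below by a positive constant. This contradiction proves \eqref{eq:sse}.

Now let $f\ge0$ be supported on $\sett$ with $\E_Pf\le1$. The set where $f>e^{rn}$ has probability at most $e^{-rn}$, and the remaining part of $f$ has norm at most $e^{rn/2}$. Therefore,
\[
\|T^*Tf\|\le\|Tf\|\le e^{-\varepsilon_0n}\|f\|+e^{rn/2}.
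\]
The function $T^*Tf$ is again nonnegative with mean at most one, so this bound can be iterated. Start from $f_y=\mathbf 1_{\{y\}}/P(y)$ with $y\in\sett$. By regularity, $\|f_y\|\le e^{b(1+L)n}$. For $l=\lceil b(1+L)/\varepsilon_0\rceil$, we get $\|(T^*T)^lf_y\|\le(l+1)e^{rn/2}$. Thus
\[
\operatorname{tr}(T^*T)^{2l}=\sum_{y\in\sett}P(y)\|(T^*T)^lf_y\|^2\le(l+1)^2e^{rn}.
\]
Each singular value greater than $\tau$ contributes at least $\tau^{4l}$ to this trace.
\end{proof}

\begin{proposition}\label{prop:exact}
Fix $\beta$, $\eta$ and $0<\varepsilon\le1$. For all large $n$, the set $\{qW^n:q\text{ is $\eta$-contracting for }V\}$ can be covered by at most $\exp(e^{\varepsilon n})$ balls of $\ell^1$ radius $\varepsilon$.
\end{proposition}
\begin{proof}
Put $\gamma=\varepsilon/4$, $r=\varepsilon/3$ and $L=b/\gamma$. Take $l$ from Lemma \ref{lem:rank} and put $a=r/(2l)$. By Proposition \ref{prop:soft} and Lemma \ref{lem:cont}, the distributions $qV^n$ fall into at most $\exp(n^{c_0})$ classes such that $D(P'\|P)\le\gamma an/2$ for any two members $P,P'$ of one class.

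Fix a class and one member $P$, with its operator $T$. For any member $P'$, let $f$ equal $P'/P$ on $\sett\cap\{P'/P\le e^{an}\}$ and zero elsewhere. Under $P'$, the positive part of $\log(P'/P)$ has mean at most $D(P'\|P)+1$, and $M_2(P')\le bn$. By Markov's inequality, for large $n$,
\[
\|P'-fP\|_1\le2\gamma,\qquad\|f\|^2\le e^{an}.
\]
The measure $(fP)B^n$ has density $Tf$ with respect to $PB^n$. Take $\tau=\gamma e^{-an/2}$. In $L^2(PB^n)$, and hence in $L^1(PB^n)$, the function $Tf$ is within $\tau\|f\|\le\gamma$ of the span of the left singular vectors with singular value greater than $\tau$. By Lemma \ref{lem:rank}, this span has dimension at most $d=(l+1)^2\gamma^{-4l}e^{2rn}$.

Thus all distributions $P'B^n$ from this class lie within $\ell^1$ distance $3\gamma$ of the ball of radius $2$ in one subspace of dimension at most $d$. That ball has a $\gamma$-net of size at most $(1+4/\gamma)^d$. Finally, $n^{c_0}+d\log(1+4/\gamma)\le e^{\varepsilon n}$ for large $n$.
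\end{proof}

We can now prove Theorem \ref{thm:str}. We may assume $\varepsilon\le1$. We may also assume $c\le b(1+b)$, since this bounds every $D(W_x\|\nu)$. The rows $V_x$ in \eqref{eq:V} satisfy $d_H(V_x,W_x)\le\beta$. By Lemma \ref{lem:cont} with $n=1$, we can fix $\beta$ so small that
\[
D(V_x\|\nu)\le D(W_x\|\nu)+\varepsilon/2
\]
for all letters $x$ and all mixtures $\nu$ of rows of $W$. Next, fix $\eta$ so small that $(c+\varepsilon/2)/(1-\eta)\le c+\varepsilon$ for all $c\le b(1+b)$. Let $\setf_n$ be the set of centers in Proposition \ref{prop:exact}. Under \eqref{eq:radius}, Lemma \ref{lem:piece} gives a pmf $q^*\le e^{n(c+\varepsilon)}q$ that is $\eta$-contracting for $V$. Its output $q^*W^n$ is within $\varepsilon$ of $\setf_n$. This completes the proof of Theorem \ref{thm:str}.

\section{Conclusions}\label{sec:concl}
Doubly exponential identification over the DTPC does not require perfect randomness. With positive dark current, a source of unknown distribution whose min-entropy is a fraction $\rho$ of its length supports exactly the fraction $\rho$ of the capacity, when its length is chosen optimally. For $\rho<1$, this rate cannot be reached on top of a single transmission code.

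Several questions remain open. Our converse uses positive transition probabilities, so it does not cover zero dark current, although the direct part does. For $\delta\ge C$, we have shown that $\log N=e^{o(n)}$, but we have not determined the actual growth. Finally, the constants in Section \ref{sec:str} are very large, and useful bounds at finite blocklength would need a different argument.

\end{document}
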